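# Residuals Matter: A Short Proof of the Maximization Bias Formula in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximization bias is the amount by which a model overrates the items that it ranks highest. For generalized linear models with Gaussian test features, Fan, Si and Zhang (2023) express this bias as an explicit integral plus an $O(1/N)$ remainder. We give a simpler proof. The remainder is exactly the effect of shifting an intercept by a residual of the prediction error, and one first-order expansion and the Cauchy–Schwarz inequality bound it explicitly. The formula holds for every link function allowed in the original theorem. The remainder is uniform in the selected proportion if $\phi''(x)=O(1/x)$ as $x\to+\infty$, as for the logistic and probit links. A counterexample shows that the original claim of uniformity without any such condition is false.

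## 1 Introduction

An advertising platform predicts click rates for many ads, keeps those with the highest predictions, and bids according to the same predictions. An ad whose rate is overestimated is more likely to be kept. Hence the predictions can be too high on the selected ads even when they are unbiased for each ad. For Gaussian scores, selection acts on only one part of the prediction error, as the following example shows.

**Example 1.** Let the true score $T$ and the error $\varepsilon$ be independent standard normal variables. The standardized prediction is $Z=(T+\varepsilon)/\sqrt2$. We have $\varepsilon=Z/\sqrt2+W$, where $W=(\varepsilon-T)/2$ is independent of $Z$. If we keep the top half of the predictions, the first part of the error has mean $1/\sqrt\pi$, while the residual $W$ still has mean zero.

Theorem 4.1 of Fan et al. (2023) quantifies this effect under a nonlinear link, and it is the basis of their variance-adjusting debiasing algorithm. In this paper, we revisit its proof. We make three contributions:

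(1) We prove the formula from one exact identity and one inequality. The argument bounds the remainder by the mean and the mean square of the prediction error, at every sample size.

(2) We prove directly the two facts about maximum likelihood that the formula needs. We use neither a central limit theorem nor a bias expansion.

(3) We correct the claim that the remainder is uniform in the selected proportion. We prove it under a tail condition on the link and refute it without one.

## 2 Related Work

The closest work is Fan et al. (2023), and we know of no other proof of their theorem. They regress the true score on the estimated score, compute the law of the residual, and represent it by a second normal variable. They estimate its variance by appeal to asymptotic normality. One Taylor expansion then removes the residual, and another changes the intercept. We keep their Gaussian regression, since our residual is theirs up to a sign and a shift, and their identification of the leading integral. What changes is the treatment of the remainder. The shift merges their two perturbations into one, which is an orthogonal component of the prediction error. Its law is never computed, and its size is bounded by Pythagoras' theorem.

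Maximization bias is also known as the winner's curse (Capen et al., 1971) and the optimizer's curse (Smith & Winkler, 2006). Bastani et al. (2026) review recent work. In advertising, the effect of selection on estimated click rates is studied by McMahan & Muralidharan (2012), Xu et al. (2013), and Somani et al. (2026). These works concern other selection models.

The $1/N$ bias of maximum likelihood is classical (Cox & Snell, 1968). Our Lemma A.1 is not new in substance. Its proof is a moment version of the standard linearization of a Lipschitz estimating equation (van der Vaart, 1998, Chapter 5).

## 3 Preliminaries and Problem Setting

In both the training and the test population, $Y\mid X\sim\mathrm{Ber}(\phi(\beta_*^\top X))$ with $X\in\mathbb R^d$. The two feature distributions may differ. Let $\hat\beta_N$ be a maximum likelihood estimator from $N$ i.i.d. training points. Write $p_b(y\mid x)$ for the likelihood of one point and $\psi_b=\nabla_b\log p_b$.

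Fan et al. invoke the standard likelihood theory without listing its regularity conditions. We make ours explicit.

**Assumption 3.1** (Regular likelihood). The likelihood is maximized over a closed ball $\Theta$ on which $p_b>0$. The parameter $\beta_*$ is interior and identifiable, and its Fisher information $\mathcal I$ is nonsingular. On $\Theta$, the map $b\mapsto\psi_b(x,y)$ is bounded by $F(x)$ and is $F(x)$-Lipschitz, where $\mathbb E_{\rm train}F^4<\infty$.

For logistic regression, take $F(x)=|x|+|x|^2$. Any training distribution with eight moments and nonsingular $\mathbb E XX^\top$ then qualifies. Some convention such as the ball $\Theta$ is needed, because the unrestricted logistic estimator fails to exist with positive probability.

From now on, $X\sim\mathcal N(\mu,\Sigma)$ is a test feature independent of the training data. Put

$$
m=\beta_*^\top\mu,\quad \sigma=\sqrt{\beta_*^\top\Sigma\beta_*},\quad
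\hat m=\hat\beta_N^\top\mu,\quad \hat\sigma=\sqrt{\hat\beta_N^\top\Sigma\hat\beta_N},
$$

$$
s=\frac{\hat\beta_N^\top\Sigma\beta_*}{\hat\sigma},\qquad Z=\frac{\hat\beta_N^\top X-\hat m}{\hat\sigma}.
$$

Let $q$ be the standard normal $(1-\alpha)$-quantile. Given $\hat\beta_N$, the top $\alpha$ proportion of scores is the event $\{Z\ge q\}$. We write $\mathbb E_\alpha=\mathbb E[\,\cdot\mid Z\ge q]$, averaging over both $X$ and $\hat\beta_N$. If $\hat\sigma=0$, where the original formula is undefined, we set $s=0$ and break ties with an independent standard normal $Z$.

## 4 The Maximization Bias Formula in Generalized Linear Models

**Theorem 4.1.** *Let $\phi$ be positive, Lipschitz, twice differentiable and increasing. In the setting of Section 3, $Z$ is standard normal and independent of $\hat\beta_N$. The estimated average probability on the selection set is*

$$
\mathbb E_\alpha\,\phi(\hat\beta_N^\top X)=\mathbb E_\alpha\,\phi(\hat m+\hat\sigma Z),\tag{1}
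$$

*and the maximization bias is*

$$
\mathbb E_\alpha\,\phi(\hat\beta_N^\top X)-\mathbb E_\alpha\,\phi(\beta_*^\top X)
=\mathbb E\int_s^{\hat\sigma}h'(t)\,dt+R,\qquad R=O(1/N),\tag{2}
$$

*where $h'(t)=\mathbb E_\alpha[\phi'(\hat m+tZ)Z\mid\hat\beta_N]$. The bound on $R$ is uniform*

*(a) over $\alpha\in[\alpha_0,1)$, for every $\alpha_0>0$;*

*(b) over all $\alpha\in(0,1)$, if $\phi''(x)=O(1/x)$ as $x\to+\infty$.*

**Remark:**

1. Let $\varepsilon=(\hat\beta_N-\beta_*)^\top X$ be the prediction error, and let $L=\sup\phi'$. With the constant $K$ of Lemma A.2, the proof gives
$$
|R|\le L\,|\mathbb E\varepsilon|+4K\,\mathbb E\varepsilon^2\tag{3}
$$
for any square-integrable estimator. Assumption 3.1 serves only to make both terms $O(1/N)$.

2. We hold $\mu$ and the training model fixed, and the implied constant depends on them. The original statement does not list them, but its proof also depends on them, through $\hat m-m$ and $\mathcal I$.

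3. We hold $\hat\beta_N$ fixed in $h'$. The notation of Fan et al. also allows $h'$ to be averaged over $\hat\beta_N$, as in their Lemma A.2. Appendix A shows that (a) also holds under that reading, and that (b) does whenever $\sigma>0$.

The formula for the discounted predictor, which the debiasing algorithm uses, needs no further estimate.

**Corollary 4.2.** *For $\lambda\in[0,1]$, replace the prediction by $\phi(\lambda\hat\beta_N^\top X+(1-\lambda)\hat m)$ and keep the selection set. Then (2) holds with upper limit $\lambda\hat\sigma$ and the same $R$.*

The original theorem asserts (b) without a tail condition. That assertion is false.

**Proposition 4.3.** *There are a smooth, Lipschitz, strictly increasing link $\phi:\mathbb R\to(0,1)$ and a one-dimensional model satisfying Assumption 3.1 such that $\sup_\alpha\lim_{N\to\infty}NR=\infty$.*

Theorem 4.1 and Corollary 4.2 are proved in Appendix A, and Proposition 4.3 in Appendix B.

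## 5 Conclusion

We derived the maximization bias formula by splitting the prediction error into a multiple of the standardized score and a residual that selection does not affect. The first part gives the integral exactly. The second costs at most the right side of (3). The bound is not specific to maximum likelihood, so it applies to other estimators once their first two error moments are known.

## References

H. Bastani, O. Bastani, and B. McLaughlin. Winner's curse drives false promises in data-driven decisions. arXiv:2602.08892, 2026.

E. C. Capen, R. V. Clapp, and W. M. Campbell. Competitive bidding in high-risk situations. *Journal of Petroleum Technology*, 23, 1971.

D. R. Cox and E. J. Snell. A general definition of residuals. *Journal of the Royal Statistical Society, Series B*, 30, 1968.

Y. Fan, N. Si, and K. Zhang. Calibration matters: Tackling maximization bias in large-scale advertising recommendation systems. *ICLR*, 2023. arXiv:2205.09809.

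H. B. McMahan and O. Muralidharan. On calibrated predictions for auction selection mechanisms. arXiv:1211.3955, 2012.

J. E. Smith and R. L. Winkler. The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Science*, 52, 2006.

A. Somani, R. Ragesh, V. Joshi, and A. Singh. Lost in the funnel: Selection-induced miscalibration in ranking and decision systems. arXiv:2611.22595, 2026.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

M. Xu, T. Qin, and T.-Y. Liu. Estimation bias in multi-armed bandit algorithms for search advertising. *NeurIPS*, 2013.

## Appendix A Proofs

We begin with the likelihood estimates, for which the original proof relies on the literature. A reader who accepts them can go directly to the proof of Theorem 4.1. Throughout, $\delta=\hat\beta_N-\beta_*$, and $c,C$ are positive constants independent of $N$ and $\alpha$.

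**Lemma A.1.** *Under Assumption 3.1, $\mathbb E|\delta|^2=O(1/N)$ and $\mathbb E\delta=O(1/N)$.*

*Proof.* Let $P_N$ and $P$ denote the empirical and population training averages. We use the standard maximal inequality (van der Vaart & Wellner, 1996, Theorem 2.14.1) in the following special case. If $|f_b|\le\rho F$ and $|f_b-f_{b'}|\le F|b-b'|$ for $b,b'$ in a subset of a ball of radius $\rho$ in $\mathbb R^d$, then

$$
\big\|\sup\nolimits_b|(P_N-P)f_b|\big\|_4\le C_d\,\rho\,\|F\|_4/\sqrt N.
$$

Put $\Delta(b)=(P_N-P)\psi_b$ on $\Theta$, and let

$$
U=\sup_b|\Delta(b)|,\qquad D(\rho)=\sup_{|b-\beta_*|\le\rho}|\Delta(b)-\Delta(\beta_*)|.
$$

The inequality gives $\|U\|_4\le C/\sqrt N$ and $\|D(\rho)\|_4\le C\rho/\sqrt N$.

The gradient $\nabla p_b=p_b\psi_b$ sums to zero over $y$ and is $(F+F^2)$-Lipschitz in $b$. Hence

$$
P\psi_b=\mathbb E_{\rm train}\sum_y(p_{\beta_*}-p_b)\psi_b=-\mathcal I(b-\beta_*)+O(|b-\beta_*|^2).\tag{4}
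$$

Integrating (4) gives $P\log(p_{\beta_*}/p_b)\ge c|b-\beta_*|^2$ near $\beta_*$. Identifiability and compactness extend this to $\Theta$. As $\hat\beta_N$ maximizes the likelihood,

$$
c|\delta|^2\le(P_N-P)\log(p_{\hat\beta_N}/p_{\beta_*})\le U|\delta|.
$$

Thus $|\delta|\le U/c$ and $\|\delta\|_4\le C/\sqrt N$, which proves the first claim.

Next, $|\mathcal I\delta-\Delta(\hat\beta_N)|\le CU^2$. For interior $\hat\beta_N$, this follows from (4) and $P_N\psi_{\hat\beta_N}=0$. On the boundary, the left side is at most $CU$, and $U\ge c|\delta|$ is bounded away from zero. Since $\mathbb E\Delta(\beta_*)=0$, we obtain $|\mathcal I\,\mathbb E\delta|\le C/N+\mathbb ED(|\delta|)$. Finally,

$$
D(|\delta|)\le(1+\sqrt N|\delta|)^3\sum_{k\ge1}k^{-3}D(k/\sqrt N),
$$

as the term $k=1+\lfloor\sqrt N|\delta|\rfloor$ shows. The first factor is bounded in $L^{4/3}$, and the sum is $O(1/N)$ in $L^4$. Hölder's inequality gives the second claim. ∎

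***Proof of Theorem 4.1.*** For real numbers $a,t$, define

$$
G(a,t)=\mathbb E_\alpha\,\phi(a+tZ),\qquad g(a,t)=\partial_aG(a,t)=\mathbb E_\alpha\,\phi'(a+tZ).
$$

Then $|g|\le L$ and $h'(t)=\partial_tG(\hat m,t)$.

Given $\hat\beta_N$, the pair $(Z,\varepsilon)$ is Gaussian, $Z$ is standard normal, and their covariance is $\hat\sigma-s$. So if $W=\varepsilon-(\hat\sigma-s)Z$, then $Z$ is independent of $(\hat\beta_N,W)$. The two scores are

$$
\hat\beta_N^\top X=\hat m+\hat\sigma Z,\qquad \beta_*^\top X=\hat m-W+sZ.
$$

This gives (1). It also shows that the bias is $\mathbb E[G(\hat m,\hat\sigma)-G(\hat m-W,s)]$. The integral in (2) equals $G(\hat m,\hat\sigma)-G(\hat m,s)$. Subtracting, we get the exact identity

$$
R=\mathbb E\big[G(\hat m,s)-G(\hat m-W,s)\big]=\mathbb E\Big[W\int_0^1g(\hat m-uW,s)\,du\Big].\tag{5}
$$

Replace $g$ by the constant $g(m,\sigma)$, using the Lipschitz bound of Lemma A.2 below:

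$$
|R|\le L|\mathbb EW|+K\,\mathbb E\Big[|W|\big(|W|+|s-\hat\sigma|+|\hat m-m|+|\hat\sigma-\sigma|\big)\Big].\tag{6}
$$

Here $\mathbb EW=\mathbb E\varepsilon$. Each of the four terms in parentheses has second moment at most $\mathbb E\varepsilon^2$, because

$$
\mathbb E\varepsilon^2=\mathbb EW^2+\mathbb E(\hat\sigma-s)^2=\mathbb E(\hat m-m)^2+\mathbb E\,\delta^\top\Sigma\delta,
$$

and $(\hat\sigma-\sigma)^2\le\delta^\top\Sigma\delta$ by the triangle inequality. Cauchy–Schwarz gives (3). By Lemma A.1, both $\mathbb E\varepsilon=\mu^\top\mathbb E\delta$ and $\mathbb E\varepsilon^2$ are $O(1/N)$. Only $K$ can depend on $\alpha$, so Lemma A.2 gives (a) and (b). ∎

***Proof of Corollary 4.2.*** The discounted score is $\hat m+\lambda\hat\sigma Z$. Thus $G(\hat m,\lambda\hat\sigma)$ replaces $G(\hat m,\hat\sigma)$ in both the bias and the integral, and (5) is unchanged. ∎

***Proof of Remark 3.*** Averaging $h'$ replaces $\hat m$ in the integrand by an independent copy $\tilde m$. The leading term changes by the difference of the values of $\mathbb E[G(\tilde m,T)-G(\hat m,T)]$ at $T=\hat\sigma$ and $T=s$. Apply (5) and (6) with the centered variable $\hat m-\tilde m$ in place of $W$ and with $T$ in place of $s$. Both values are $O(K\,\mathbb E\varepsilon^2)$. ∎

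**Lemma A.2.** *For all real $a,t$,*

$$
|g(a,t)-g(m,\sigma)|\le K\big(|a-m|+|t-\sigma|\big)
$$

*with $K=C/\alpha$. We can take $K=C$ if $\sigma>0$ and $\phi''(x)=O(1/x)$ as $x\to+\infty$. We can also take $K=C$ if $\sigma=t=0$, which suffices in (6) because $\sigma=0$ forces $s=0$.*

*Proof.* Since $\phi'$ is bounded and differentiable at $m$, we have $|\phi'(x)-\phi'(m)|\le C|x-m|$. Together with $\mathbb E_\alpha|Z|\le1/\alpha$, this settles the case $\sigma=0$.

Let $\sigma>0$, and let $n$ be the standard normal density. Integration by parts gives

$$
\alpha\,t\,g(a,t)=\int_q^\infty\phi(a+tz)\,z\,n(z)\,dz-\phi(a+tq)\,n(q).
$$

The right side is $2L$-Lipschitz in each of $a$ and $t$. Since $|\sigma g(a,t)-tg(a,t)|\le L|t-\sigma|$, we can take $K=3L/(\alpha\sigma)$.

Now suppose that $|\phi''(x)|\le M/x$ for large $x$. By the bound just proved, we may assume that $q$ is large. Since $|g|\le L$, we may restrict to the box $|a-m|\le1$, $|t-\sigma|\le\sigma/2$. There $a+tz\ge\sigma z/4$ for every $z\ge q$. Hence the partial derivatives of $\phi'(a+tz)$ in $a$ and $t$ are bounded by $4M/\sigma$, and the mean value theorem completes the proof. ∎

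## Appendix B A Counterexample to Unconditional Uniformity

This appendix is not used in the proof of Theorem 4.1.

***Proof of Proposition 4.3.*** Let $\phi_0:\mathbb R\to(0,\frac12)$ be smooth, Lipschitz and strictly increasing. Choose it affine on $\Theta=[\frac12,\frac32]$, with $\phi_0''(x)\to0$ as $|x|\to\infty$. Let $\chi\ge0$ be smooth and supported in $[-1,2]$, with $\chi'=1$ on $[0,1]$. Define

$$
\phi(x)=\phi_0(x)+\eta\sum_{k\ge2}\frac1k\int_{-\infty}^x\chi\big(k^2(u-2^k)\big)\,du.
$$

The integrands have disjoint supports in $(3,\infty)$, and the $k$th summand is $O(k^{-3})$. For small $\eta>0$, the link therefore has all the stated properties. Moreover, $|\phi''(x)|\le C(1+|x|)$, and $\phi''=\phi_0''+\eta k$ on $[2^k,2^k+k^{-2}]$.

Take $\beta_*=1$, let every training feature equal $1$, and let the test feature be $\mathcal N(1,1)$. Assumption 3.1 holds. If $\bar Y$ is the mean training label, then $\delta$ is $(\bar Y-\phi(1))/\phi'(1)$ clipped to $[-\frac12,\frac12]$. Clipping has exponentially small probability, so

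$$
N\,\mathbb E\delta\to0,\qquad N\,\mathbb E\delta^2\to1/\mathcal I,\qquad \mathbb E\delta^4=O(N^{-2}).
$$

Here $s=1$, $W=\delta$ and $\hat m=\hat\sigma=1+\delta$. Thus (5) reads $R=\mathbb EG(1+\delta,1)-G(1,1)$. The function $G$ is twice continuously differentiable, so for fixed $\alpha$ Taylor's theorem gives

$$
\lim_{N\to\infty}NR=\frac{\mathbb E_\alpha\,\phi''(1+Z)}{2\mathcal I}.
$$

Choose $\alpha$ so that $q=2^k-1$. Given $Z\ge q$, the event $Z>q+k^{-2}$ has probability at most $e^{-q/k^2}$. By Cauchy–Schwarz, it contributes $O(qe^{-q/(2k^2)})=o(1)$ to the numerator. The numerator is therefore $\eta k+o(1)$, which is unbounded. ∎

**Remark:** If $h'$ is averaged over $\hat\beta_N$, the same expansion gives the limit $\mathbb E_\alpha[(1+2Z)\phi''(1+Z)]/(2\mathcal I)$. This is unbounded even when the weights $1/k$ are replaced by $1/k^2$, in which case $\phi''$ is bounded.
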